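\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fl}{\lfloor m/2\rfloor}
\newcommand{\ce}{\lceil m/2\rceil}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\title{How Much of the First Round Must Be Remembered\\
in Two-Round School Choice?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-round model of Gajulapalli, Liu, Mai and Vazirani, a city computes
the student-optimal stable matching in round $\cR_1$. In round $\cR_2$ it adds
seats and restores stability with as few re-allocations as possible. Suppose
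there are $m$ schools, any number of students, and at most $k$ new seats. We
ask how many bits must be kept from round $\cR_1$ in order to tell, for every
way of distributing the seats, whether one given student will be moved.

For every fixed $m\ge2$, the answer is $k^{\fl}$ up to a factor $O(\log k)$,
and for odd $m$ it is $\Theta(k^{(m-1)/2}\log k)$. The lower bound holds even
if each student lists at most two schools and round $\cR_1$ has a unique
stable matching. The upper bound holds for arbitrary strict preferences, and
is roughly the square root of the number of distributions of the seats. If all
schools rank students in the same order, $O(k)$ bits suffice for fixed $m$.
\end{abstract}

\section{Introduction}

A stable matching of students to schools has a short public description: one
cutoff per school \cite{AL}. Admissions rarely end with the first matching,
however. Gajulapalli, Liu, Mai and Vazirani \cite{GLMV} study a second round
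in which students or seats are added, and give mechanisms of two types. Type A
mechanisms leave all earlier assignments in place. Type B mechanisms
re-allocate as few students as stability permits.

The two types use the first round very differently. A Type A mechanism needs
only a few thresholds per school, called barriers, together with the data of
the students it is trying to admit. A Type B mechanism follows chains of
rejections or vacancies, and consults the whole first-round instance as it
goes. Barriers also appear in the analysis of Type B in \cite{GLMV}, so one
may hope to improve these mechanisms to work from a similarly short record,
say the first few entries of each waiting list.

We determine how far such an improvement can go when seats are added, which is
Setting B2 of \cite{GLMV}. With a fixed number $m$ of schools and up to $k$
new seats, predicting whether a single student moves takes $k^{\fl}$ bits, up
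to a logarithmic factor. Thus a bounded number of thresholds per school is not
enough, and from four schools on, neither are $O(k)$ entries of $O(\log k)$
bits each. On the other hand, the record can always be made far shorter than
the table of all $\Theta(k^m)$ answers.

\subsection{Our model and its justification}

Let $M$ be the matching of round $\cR_1$. A \emph{scenario} is a vector
$x\in\mathbb Z_{\ge0}^m$ with $\sum_jx_j\le k$; in it, school $j$ receives
$x_j$ new seats. A planned school whose place in all preferences is already
known can be treated as a school of capacity zero in round $\cR_1$.

Fix a student $s^*$. Her \emph{forecast} is the Boolean function $f$ on
scenarios with $f(x)=1$ if a minimum stable re-allocation $M'$ for $x$ has
$M'(s^*)\ne M(s^*)$. A \emph{summary} is a bit string, computed from the
first-round instance and $s^*$, from which a decoder that knows only $m$ and
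$k$ can recover $f$. We write $\sigma(m,k)$ for the base-two logarithm of the
number of forecasts that arise from instances with $m$ schools and any number
of students. Up to rounding, this is the optimal worst-case length of a
summary.

A forecast is what a family would like to be told after round $\cR_1$: the
circumstances in which their child changes school. It is also a small part of
what a mechanism for round $\cR_2$ computes. So a lower bound on $\sigma(m,k)$
applies to the memory of every such mechanism, whatever its running time.

\subsection{Related work}

Bampis, Escoffier and Youssef \cite{BEY} continue the study of \cite{GLMV} by
asking which first-round matching minimizes later changes. The closest work to
ours is that of Gonczarowski and Thomas \cite{GT}, who count the bits needed
to describe the effect of \emph{one} applicant's report on Deferred
Acceptance. In a market with $n$ agents per side, her effect on the whole
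matching takes $\widetilde\Theta(n^2)$ bits, and her effect on another
applicant's options takes $\widetilde\Theta(n)$ bits. Our question concerns
$k$ simultaneous changes in a market with few schools. It is an instance of
the dynamic sketching model of Assadi, Khanna, Li and Tannen \cite{AKLT}, who
show that the size of a maximum matching has a sketch quadratic in the number
of terminals. We know of no earlier nontrivial bound on $\sigma(m,k)$ in
either direction.

Several of our tools have known ancestors. The lattice of cutoffs is standard
\cite{AL}, and the cycles in Section~\ref{sec:paths} are essentially rotations
\cite{GI}. Stable matching is closely tied to comparator circuits \cite{MS},
and G\'al and Robere \cite{GR} shrink acyclic comparator circuits by deleting
useless gates. Our upper bound follows the same plan of deleting and then
counting, but vacancy chains can cycle and the count is different. Our lower
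bound uses counters like those in switching graphs \cite{DGKMW}. Its use of
two numbers to address a table recalls Rosenbloom's monotone real circuits for
slice functions \cite{Ros}. We were led to it by Razborov's bound on
submodular complexity measures \cite{Raz} and its interpretation by Robere and
Zuiddam \cite{RZ}.

\subsection{Overview of structural and algorithmic ideas}

For the lower bound, one school has an arbitrary word over $\{A,B\}$ written
in its waiting list. The remaining schools form two counters, which the new
seats initialize. As vacancies move down the list, each letter increments one
of the counters. Whether $s^*$ moves reveals which of two chosen letters comes
first, so her forecast determines the word.

The upper bound shows that this division of the schools into two halves is
unavoidable. We apply local simplifications to the instance for as long as
they preserve the forecast. Each simplification redirects at most one vacancy
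from one school to another. If this changes the forecast, then the vacancy
paths from those two schools end differently, and so they are disjoint. One of
them therefore has length about $m/2$ at most. Tracing a path backwards from
its end gives only $O(k)$ choices per step, so few places in the instance can
resist simplification.

\section{Preliminaries}

\subsection{Minimum stable re-allocations}

There are $n$ students and a set $H$ of $m$ schools with capacities, which we
may take to be at most $n$. Preferences are strict, and agents may find some
partners unacceptable. We write $M(s)=\emptyset$ if $s$ is unassigned. A
matching uses only mutually acceptable pairs. It is \emph{stable} if no
student prefers to her assignment a school that finds her acceptable and has a
free seat or a student it likes less. By the Rural Hospitals Theorem
\cite{GI}, all stable matchings of an instance assign the same students and
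fill the same number of seats at each school.

A \emph{minimum stable re-allocation} is a stable matching for the new
capacities that changes the assignment of as few students assigned by $M$ as
possible. We use the following results on Setting B2.

\begin{theorem}[\cite{GLMV}]\label{thm:glmv}
All minimum stable re-allocations move the same set of students. One of them
is found by the following mechanism $\cM_2$. Start from $M$. While some school
has a free seat and is preferred by an acceptable student to her current
assignment, move the best such student to that school.
\end{theorem}

\subsection{Waiting-list markets}

\begin{definition}
In a \emph{market} on $H$, each student $s$ has a \emph{home}
$h(s)\in H\cup\{\emptyset\}$ and an ordered \emph{wish list} of schools that
she prefers to her home. One student, $s^*$, is distinguished and has home
$\emptyset$. Each school $j$ has a number $r_j\ge0$ of open seats and a
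\emph{waiting list}. This list orders the finitely many students who wish for
$j$, and continues with an infinite \emph{tail} of dummy students who have
home $\emptyset$ and wish only for $j$.
\end{definition}

A \emph{position} is a vector $p\in\mathbb Z_{\ge0}^m$. At $p$, school $j$ has
made offers to the first $p_j$ students on its waiting list. Student $s$ is
assigned to $\mu_p(s)$, which is her best offer, or her home if she has no
offer. Let $e_j$ be the $j$-th unit vector, and adopt the conventions
$e_\emptyset=0$ and $p_\emptyset=0$. The vector of extra seats used at $p$ is
\[
E(p)=-r+\sum_s\bigl(e_{\mu_p(s)}-e_{h(s)}\bigr).
\]
Up to the constant $-\sum_jr_j$, the sum $\sum_jE_j(p)$ is the number of
students with home $\emptyset$ who have an offer. We call $p$ an
\emph{equilibrium for $x$} if $E(p)=x$.

Because of the tails, only finitely many positions satisfy $E(p)\le x$. For
every integer vector $x\ge-r$, an equilibrium is found by the \emph{offer
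process}: start at $p=0$, and increase $p_j$ by one whenever $E_j(p)<x_j$.
Such a step raises $E_j$ by at most one and raises no other coordinate. So
$E(p)\le x$ is maintained, and the process ends with $E(p)=x$.

\begin{lemma}\label{lem:compare}
Let $p,p'$ be positions. The number of students $s$ who strictly prefer
$\mu_p(s)$ to $b=\mu_{p'}(s)$, and for whom $p_b\le p'_b$, is at most
$\sum_j\max\{0,E_j(p)-E_j(p')\}$.
\end{lemma}

\begin{proof}
Let $U=\{j:p_j>p'_j\}$. A student who is strictly better off at $p$ than at
$p'$ holds a new offer, so $\mu_p(s)\in U$. A student with $\mu_{p'}(s)\in U$
still has that option at $p$, so again $\mu_p(s)\in U$. Hence
$\sum_{j\in U}(E_j(p)-E_j(p'))$ is exactly the number of students with
$\mu_p(s)\in U$ and $\mu_{p'}(s)\notin U$. These include all the students in
the statement.
\end{proof}

Taking $b=\emptyset$, we see that $s^*$ has an offer either in all equilibria
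for $x$ or in none. For a market $I$ and $x\ge-r$, let $f_I(x)=1$ in the first
case and $f_I(x)=0$ in the second.

To an instance with first-round matching $M$ we associate a market as follows.
Student $s$ has home $M(s)$, and wishes for the better schools that find her
acceptable. Waiting lists follow the schools' preferences, and $r_j$ is the
number of seats of $j$ that $M$ leaves free. Finally, we change the home of
$s^*$ to $\emptyset$, leaving $r$ and her wish list as they are.

\begin{lemma}\label{lem:reduce}
For this market $I$, the forecast of $s^*$ equals $f_I$ on all scenarios.
\end{lemma}

\begin{proof}
First keep the true home of $s^*$. In the offer process, a student who
declines or leaves a school never wants it again. So each accepted offer goes
to the best student who currently wants that school, or to a dummy if there is
none. The process is therefore a run of $\cM_2$, with dummies standing for
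seats that stay free. By Theorem~\ref{thm:glmv}, $s^*$ is moved exactly when
she receives an offer. Changing her home has no effect on the process before
her first offer.
\end{proof}

\section{Our Results}

\begin{theorem}\label{thm:lower}
For all integers $m\ge2$, $q\ge2$ and $k\ge mq$,
\[
\sigma(m,k)\ \ge\ \log_2\binom{q^{\fl}+q^{\ce}}{q^{\fl}}.
\]
This holds already for instances with $O(mq^{\ce})$ students in which each
student lists at most two schools, round $\cR_1$ has a unique stable matching,
and $s^*$ is assigned in it.
\end{theorem}

In the rest of the paper, constants in asymptotic notation may depend on $m$.

\begin{theorem}\label{thm:upper}
For fixed $m\ge2$ and all $k\ge2$, we have $\sigma(m,k)=O(k^{\fl}\log k)$.
Moreover, a summary of $O(k^{\fl}\log(n+k))$ bits can be computed and decoded
in time polynomial in $n$ and $k$.
\end{theorem}

Take $q=\lfloor k/m\rfloor$ in Theorem~\ref{thm:lower}, and use
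$\binom{u+v}{u}\ge(1+v/u)^u$.

\begin{corollary}
Fix $m\ge2$ and let $k\to\infty$. If $m$ is odd, then
$\sigma(m,k)=\Theta(k^{(m-1)/2}\log k)$. If $m$ is even, then $\sigma(m,k)$ is
$\Omega(k^{m/2})$ and $O(k^{m/2}\log k)$.
\end{corollary}

The growth of the exponent is caused by disagreement among the schools.

\begin{proposition}\label{prop:master}
For fixed $m$, instances in which all schools rank their acceptable students
according to one common order have summaries of $O(k)$ bits.
\end{proposition}

\section{The Lower Bound}

Let $\alpha=\fl$ and $\beta=\ce-1$, so that $\alpha+\beta+1=m$. The schools
are $z$, $u_1,\dots,u_\alpha$ and $v_1,\dots,v_\beta$. Put
$v_{\beta+1}=\emptyset$ and $W=(m-1)(q-1)$. Let $w$ be any word with
$q^\alpha$ letters $A$ and $q^{\beta+1}$ letters $B$.

We describe an instance by its waiting lists. Every entry is a different
student. Her first choice is the school on whose list she appears, her second
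choice is her home (if it is a school), and nothing else is acceptable to her.
\begin{itemize}
\item The list of $z$ starts with $W$ students with home $\emptyset$. It
continues with one student for each letter of $w$, in order, whose home is
$u_1$ for an $A$ and $v_1$ for a $B$.
\item For $l<\alpha$, the list of $u_l$ consists of $2q^\beta$ blocks. A block
is $q-1$ students with home $z$ followed by one student with home $u_{l+1}$.
\item For $l\le\beta$, the list of $v_l$ is built in the same way, with
$v_{l+1}$ in place of $u_{l+1}$.
\item The list of $u_\alpha$ consists of $2q$ students with home $z$. The
$q$-th of them is $s^*$.
\end{itemize}
The capacity of a school is the number of students whose home it is. It ranks
these students first, then its waiting list, and finds all others
unacceptable.

\begin{lemma}\label{lem:unique}
The only stable matching in round $\cR_1$ assigns every student to her home.
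\end{lemma}

\begin{proof}
This matching is stable, as it fills each school with its favorite students.
By the Rural Hospitals Theorem, every stable matching fills all schools and
leaves the first student on the waiting list of $z$ unassigned. So $z$ admits
nobody from its waiting list, and holds all students with home $z$. Every
other waiting list starts with such a student, so no other school admits
anybody from its waiting list either.
\end{proof}

\begin{lemma}\label{lem:read}
For all $1\le i\le q^\alpha$ and $1\le j\le q^{\beta+1}$ there is a scenario,
not depending on $w$, in which $s^*$ is moved if and only if the $i$-th $A$ of
$w$ precedes the $j$-th $B$.
\end{lemma}

\begin{proof}
Let $\rho=\lceil j/q^\beta\rceil$, so $1\le\rho\le q$. Write in base $q$
\[
q^\alpha-i=\sum_{l=1}^{\alpha}y_lq^{l-1},\qquad
\rho q^\beta-j=\sum_{l=1}^{\beta}y'_lq^{l-1}.
\]
Give $y_l$ new seats to $u_l$ and $y'_l$ to $v_l$. These are at most $W$
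seats. Give $z$ enough seats to bring the total to $W+\rho\le mq\le k$. This
defines the scenario $x$.

We work in the market of Lemma~\ref{lem:reduce}, where $r=0$ and $s^*$ has
home $\emptyset$. It suffices to exhibit one equilibrium for $x$. Take a
prefix of $w$ with $i'$ letters $A$ and $j'$ letters $B$, and define a
position by $p_z=W+i'+j'$ and
\[
p_{u_1}=i'+y_1,\quad p_{u_{l+1}}=\lfloor p_{u_l}/q\rfloor+y_{l+1},\qquad
p_{v_1}=j'+y'_1,\quad p_{v_{l+1}}=\lfloor p_{v_l}/q\rfloor+y'_{l+1},
\]
for those schools that exist. Unrolling the recursion gives
$p_{u_\alpha}=\lfloor(i'+q^\alpha-i)/q^{\alpha-1}\rfloor<2q$. The other
$p_{u_l}$ and $p_{v_l}$ are at most $2q^{\beta+1}$, so no tail is reached.

All offers are accepted. The recursion says that each school other than $z$
gains as many students as it loses, plus its number of new seats. So $E(p)$
and $x$ agree outside $z$, and $p$ is an equilibrium exactly when
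$W+\rho$ students with home $\emptyset$ have offers. Student $s^*$ has an
offer exactly when $p_{u_\alpha}\ge q$, that is, when $i'\ge i$. Unrolling the
second recursion in the same way, the equilibrium condition becomes
\[
[\,i'\ge i\,]+\left\lfloor\frac{j'+\rho q^\beta-j}{q^\beta}\right\rfloor=\rho,
\]
where the bracket is $1$ if the inequality holds and $0$ otherwise.

If the $i$-th $A$ precedes the $j$-th $B$, take the prefix ending just before
that $B$. Then $i'\ge i$ and $j'=j-1$, so the condition holds and $s^*$ has an
offer. Otherwise take the prefix ending with that $B$. Then $i'<i$ and $j'=j$,
so the condition holds and $s^*$ has no offer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:read}, the forecast determines the relative order of every
$A$ and every $B$, and hence determines $w$. The binomial coefficient is the
number of words. The stated restrictions hold by construction and by
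Lemma~\ref{lem:unique}.
\end{proof}

\section{The Upper Bound}

Put one new dummy at the front of each waiting list and increase each $r_j$ by
one. This shifts equilibria by $\one=(1,\dots,1)$ and preserves the forecast.
So we assume $r\ge\one$, and $f_I(x)$ is defined for all integer vectors
$x\ge-\one$. Students other than $s^*$ with empty wish lists are deleted.

\subsection{Volatile students and vacancy paths}\label{sec:paths}

Call a position $p$ \emph{admissible} if $E(p)\ge-2\cdot\one$ and
$\sum_jE_j(p)\le k+1$. There are finitely many admissible positions. For any
two of them, the bound in Lemma~\ref{lem:compare} is at most
$\Delta=k+1+2m$.

The coordinatewise minimum $p\wedge p'$ of admissible positions is admissible.
Indeed, if $p_j\le p'_j$, then school $j$ makes the same offers at
$p\wedge p'$ as at $p$ and the other schools make no more, so
$E_j(p\wedge p')\ge E_j(p)$. Also, $\sum_jE_j$ is nondecreasing in the
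position.

For $c\in H\cup\{\emptyset\}$ and an integer $\pi$, call a student
\emph{volatile at $(c,\pi)$} if she is assigned to $c$ at some, but not all,
admissible positions $p$ with $p_c=\pi$.

\begin{lemma}\label{lem:volatile}
At most $m\Delta$ students are volatile at $(c,\pi)$.
\end{lemma}

\begin{proof}
Among the admissible positions with $p_c=\pi$, let $p^-$ be the least one, and
for each school $a$ let $p^a$ be one with the largest $a$-coordinate. A
volatile student is assigned to $c$ at one of these admissible positions,
hence also at $p^-$. At another she has an offer from some school $a$ that she
prefers to $c$, hence she has that offer at $p^a$. So she is counted by
Lemma~\ref{lem:compare} for the pair $(p^a,p^-)$.
\end{proof}

At a position $p$, the \emph{next student} of school $j$ is the student $s$ of
rank $p_j+1$ on its list. If $s$ prefers $j$ to $\mu_p(s)$, let $j$ point to
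$\mu_p(s)$, which may be $\emptyset$. Otherwise let $j$ point to itself.

The schools on a cycle of pointers have distinct next students, and advancing
each of these schools by one leaves $E$ unchanged. As there are finitely many
equilibria for $x$, some equilibrium has no cycle. Call $p$ \emph{settled} if
it has no cycle, $E(p)\ge-\one$, and $\sum_jE_j(p)\le k$.

At a settled position, the pointers lead from each school $j$ to $\emptyset$.
The schools visited, including $j$, form the \emph{path of $j$}. The path
\emph{ends with} the next student of its last school. Advancing every school
on the path by one adds $e_j$ to $E$. The student with whom the path ends is
the only unassigned student who gains an offer.

The \emph{level} of $j$ is the number of schools on its path, reduced by one
if the path ends with $s^*$. We give $\emptyset$ the empty path and level $0$.
Let $\Pi_j^t$ be the set of values $p_j$ over all settled positions $p$ at
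which $j$ has level at most $t$, and let $\Pi_\emptyset^t=\{0\}$.

\begin{lemma}\label{lem:level}
For $0\le t\le m$ we have $|\Pi_j^t|=O(k^t)$.
\end{lemma}

\begin{proof}
The next student of $j$ determines $p_j$. At level $0$ this student is $s^*$.
At a level between $1$ and $t$, school $j$ points to some
$c\in H\cup\{\emptyset\}$ of level at most $t-1$, so $p_c\in\Pi_c^{t-1}$. The
next student of $j$ is assigned to $c$ at $p$ but not at $p+e_j$. Both
positions are admissible, so she is volatile at $(c,p_c)$. By
Lemma~\ref{lem:volatile},
$|\Pi_j^t|\le1+m\Delta\sum_c|\Pi_c^{t-1}|$, and the claim follows by
induction.
\end{proof}

From now on let $t=\fl-1$ and $R=k^t$. Let $\Pi_j$ consist of the numbers
$\pi$ and $\pi+1$ for $\pi\in\Pi_j^t$. Thus $|\Pi_j|=O(R)$.

\subsection{Simplifying a market}

Call a student other than $s^*$ \emph{simple} if she wishes for one school,
and \emph{long} if she wishes for more. Fix a linear order on
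$H\cup\{\emptyset\}$. A \emph{descent} is a pair of consecutive simple
students on a waiting list, outside the tail, such that the home of the first
comes after the home of the second. Figure~\ref{fig:reduce} gives our
procedure.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\textsc{Simplify}$(I,k)$:\\
\textbf{Input:} A market $I$ with $r\ge\one$, and the bound $k$.\\
\textbf{Output:} A market with the same value of $f_I$ on all scenarios.

\medskip
While one of the following moves preserves $f_I$ on all scenarios, apply it.
In the first two, $s$ is a long student with home $c$, whose wish list is a
nonempty sequence $\Gamma$ followed by one school $b$.
\begin{enumerate}
\item \emph{Split.} Replace $s$ by a student with wish list $\Gamma$ and home
$b$, and a student with wish list $(b)$ and home $c$. They inherit her places
on the waiting lists.
\item \emph{Drop.} Remove $b$ from the wish list of $s$, and $s$ from the
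waiting list of $b$.
\item \emph{Swap.} Exchange the two students of a descent.
\end{enumerate}
\end{minipage}}
\caption{Simplifying a market. No move changes $r$.}
\label{fig:reduce}
\end{figure}

Splits and drops reduce the sum, over long students, of the length of the wish
list minus one. A swap leaves this sum unchanged and reduces the number of
pairs of simple students who are out of order. So the procedure stops after
polynomially many moves. We call its output \emph{irreducible}.

The three moves have the same form. Suppose a move turns $I$ into $I'$, with
seat usage $E'$. Each position $p$ of $I$ gives a position $\phi(p)$ of $I'$.
The map $\phi$ is the identity, except that after a drop the deleted entry is
no longer counted. It is surjective and preserves the offers to $s^*$.
Moreover, there are distinct $b,c\in H\cup\{\emptyset\}$ such that
\begin{equation}\label{eq:error}
E'(\phi(p))=
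\begin{cases}
E(p)+e_c-e_b&\text{if $p$ is \emph{affected},}\\
E(p)&\text{otherwise.}
\end{cases}
\end{equation}
The affected positions are as follows.
\begin{itemize}
\item For a split, $s$ has an offer from $\Gamma$ and none from $b$. If her
best offer is $a$, her contribution $e_a-e_c$ becomes $e_a-e_b$.
\item For a drop, $s$ has an offer from $b$ and none from $\Gamma$. Her
contribution $e_b-e_c$ becomes $0$.
\item For a swap on the list of $a$, let $c$ and $b$ be the homes of the first
and second student. The position is affected if $p_a$ is the rank of the
first. The contribution $e_a-e_c$ becomes $e_a-e_b$.
\end{itemize}

The next lemma is the source of the exponent $\fl$. The sets $\Pi_j$ in it are
those of $I$, so they do not depend on the move.

\begin{lemma}\label{lem:pivot}
Suppose a move changes $f_I(x)$ for a scenario $x$. Then $I$ has an affected
equilibrium $p$ for $x$ such that
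\begin{equation}\label{eq:pinned}
p_b\in\Pi_b,\quad\text{or}\quad p_c\in\Pi_c,\quad\text{or}\quad
p_j\in\Pi_j\text{ for all }j\in H\setminus\{b,c\}.
\end{equation}
\end{lemma}

\begin{proof}
Every equilibrium of $I$ for $x$ is affected. Otherwise its image under $\phi$
would be an equilibrium of $I'$ for $x$, with the same offers to $s^*$.
Likewise, if $\phi(p')$ is an equilibrium of $I'$ for $x$, then $p'$ is
affected. By \eqref{eq:error}, $E(p')=x-e_c+e_b$. Therefore
\[
f_I(x-e_c+e_b)=f_{I'}(x)\ne f_I(x).
\]

Let $p^0$ be a settled equilibrium of $I$ for $x-e_c$. Advancing the path of
$c$ gives an equilibrium $p$ for $x$, which is affected. Advancing the path of
$b$ instead gives an equilibrium for $x-e_c+e_b$. Student $s^*$ has an offer
in exactly one of these two equilibria. So she has none at $p^0$, and exactly
one of the two paths ends with her.

Paths that share a school end with the same student. Hence these two paths are
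disjoint, and the levels of $b$ and $c$ at $p^0$ sum to at most $m-1$. Each
coordinate of $p-p^0$ is $0$ or $1$, so \eqref{eq:pinned} holds if either
level is at most $t$.

Otherwise both levels are at least $t+1=\fl$. Then $m$ is odd, both levels
equal $t+1$, and the two paths cover $H$. Every school other than $b$ and $c$
lies further along one of the paths, and so has level at most $t$. This gives
the third alternative.
\end{proof}

\subsection{The size of an irreducible market}

\begin{lemma}\label{lem:descents}
An irreducible market has $O(kR)$ descents.
\end{lemma}

\begin{proof}
Consider a descent $s,s'$ on the list of $a$, with homes $c$ and $b$. Note
that $a\notin\{b,c\}$. Lemma~\ref{lem:pivot} gives an equilibrium $p$ for a
scenario that satisfies \eqref{eq:pinned} and in which $p_a$ is the rank of
$s$. The positions $p-e_a$, $p$ and $p+e_a$ are all admissible.

If $p_c\in\Pi_c$, the first two of these show that $s$ is volatile at
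$(c,p_c)$. If $p_b\in\Pi_b$, the last two show that $s'$ is volatile at
$(b,p_b)$. By Lemma~\ref{lem:volatile}, these cases account for $O(kR)$
descents. In the remaining case the rank of $s$ lies in $\Pi_a$, which
accounts for $O(R)$ descents.
\end{proof}

\begin{lemma}\label{lem:long}
An irreducible market has $O(kR)$ long students.
\end{lemma}

\begin{proof}
There are $O(1)$ choices of $(\Gamma,b,c)$, so fix one and count the students
with this wish list and home. For such a student, an \emph{upper witness} is
an admissible position at which she has an offer from $\Gamma$ and none from
$b$. A \emph{lower witness} is an admissible position at which she has an
offer from $b$ and none from $\Gamma$. By Lemma~\ref{lem:pivot}, applied to
the split and to the drop, she has witnesses of both kinds that satisfy
\eqref{eq:pinned}.

We first remove the alternative $p_c\in\Pi_c$. Set aside the $O(kR)$ students
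who are volatile at $(c,\pi)$ for some $\pi\in\Pi_c$. Suppose a remaining
student has a witness $p$ with $p_c\in\Pi_c$. Let $p^\circ$ be the least
admissible position with $p^\circ_c=p_c$. She is not assigned to $c$ at $p$,
and hence not at $p^\circ$. So she has an offer at $p^\circ$. Her offers there
are among her offers at $p$, so $p^\circ$ is a witness of the same kind.

There are at most $|\Pi_c|$ such positions $p^\circ$. Add their
$b$-coordinates to $\Pi_b$, obtaining a set $\Pi'_b$ of size $O(R)$. Every
remaining student now has witnesses of both kinds in
\[
\cP=\{p\text{ admissible}:\ p_b\in\Pi'_b,\ \text{ or }\ p_a\in\Pi_a
\text{ for all }a\in\Gamma\}.
\]

For $a\in\Gamma$ and each rank $i$ on the list of $b$ outside the tail, define
\[
\lo_a(i)=\min\{p_a:p\in\cP,\ p_b\ge i\},\qquad
\hi_a(i)=\max\{p_a:p\in\cP,\ p_b<i\},
\]
with $\min\emptyset=\infty$ and $\max\emptyset=-\infty$. Both functions are
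nondecreasing in $i$, and each takes $O(R)$ values. Indeed, a finite value
either lies in $\Pi_a$, or is the corresponding extremum over the admissible
positions with $p_b\in\Pi'_b$. The latter depends only on which elements of
$\Pi'_b$ are less than $i$. So the ranks fall into $O(R)$ intervals on each of
which all these functions are constant.

Fix such an interval $[i_0,i_1]$ that contains the rank of a remaining
student. Her witnesses show that all the functions are finite on it. Let $p^-$
be the coordinatewise minimum of $\{p\in\cP:p_b\ge i_1\}$. It is admissible,
with $p^-_b\ge i_1$ and $p^-_a=\lo_a(i_1)$ for $a\in\Gamma$. For each
$a\in\Gamma$, choose $p^a\in\cP$ with $p^a_b<i_0$ and $p^a_a=\hi_a(i_0)$.

Take any remaining student with rank $i\in[i_0,i_1]$. Her lower witness has
$a$-coordinate at least $\lo_a(i)=p^-_a$ for every $a\in\Gamma$. So at $p^-$
she has no offer from $\Gamma$, and is assigned to $b$. At her upper witness
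she has an offer from some $a\in\Gamma$, and the $a$-coordinate of this
witness is at most $\hi_a(i)=p^a_a$. So she has that offer at $p^a$. Since
$p^a_b<p^-_b$, she is counted by Lemma~\ref{lem:compare} for the pair
$(p^a,p^-)$. Each interval therefore contains at most $m\Delta$ remaining
students.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $N=kR=k^{\fl}$. Apply \textsc{Simplify} to the market of
Lemma~\ref{lem:reduce}, after making $r\ge\one$. A move is tested by running
the offer process on at most $(k+1)^m$ scenarios, so this takes polynomial
time.

A \emph{run} is a sequence, possibly empty, of consecutive simple students
with the same home. A stretch of simple students without a descent consists of
at most $m+1$ runs. By Lemmas~\ref{lem:descents} and~\ref{lem:long}, each
waiting list of the output is a sequence of $O(N)$ items, each of which is a
run, a long student, or $s^*$. The tail counts as one infinite run. We insert
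empty runs so that each list starts with a run and every other kind of item is
followed by one.

The \emph{skeleton} of the market consists of these sequences of items, the
home of each run, and the wish lists and homes of the long students and $s^*$.
It takes $O(N\log k)$ bits. The market is determined by its skeleton and a
vector $\lambda$ of $D=O(N)$ integers, namely $r$ and the lengths of the
finite runs. Each of these is $O(n)$. This is a summary of $O(N\log(n+k))$
bits, and the offer process decodes it.

To remove the dependence on $n$, fix a skeleton and count the forecasts as
$\lambda$ varies. Specify a position by choosing one run on each list $j$,
with home $c_j$ say, and the number $\tau_j$ of its students who have offers.
There are $O(N)^m$ choices of runs. Each choice determines the offers to all
long students and to $s^*$. Given this choice and a scenario $x$, the
condition $E(p)=x$ reads
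\[
\sum_j\tau_j(e_j-e_{c_j})=x+g(\lambda),\qquad
0\le\tau_j\le\text{length of the run chosen on list $j$},
\]
where $g$ is an affine map with integer coefficients.

The matrix of these equations is the incidence matrix of a directed graph with
one row removed, and so is totally unimodular. For integer $\lambda$, the
system thus has an integer solution exactly when it has a real one. By
Fourier--Motzkin elimination of the $m$ variables $\tau_j$, this is a
conjunction of $O(1)$ affine inequalities in $\lambda$ (see \cite{Sch} for
both facts).

Now $f_I(x)=1$ exactly when the system is solvable for some choice of runs
that gives $s^*$ an offer. So the forecast is determined by the signs of
$L=(k+1)^m\,O(N)^m=k^{O(1)}$ affine functions of $\lambda$. Any $L$ affine
functions on $\mathbb R^D$ have at most $(2L+1)^D$ sign vectors. Hence each
skeleton gives $2^{O(N\log k)}$ forecasts, and there are $2^{O(N\log k)}$
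skeletons.
\end{proof}

\section{Schools with a Common Ranking}

\begin{proof}[Proof of Proposition~\ref{prop:master}]
With a common order, the stable matching is unique: students in turn take
their best mutually acceptable school that has a free seat. Compare this
process in a scenario $x$ with a reference process in which every school has
$k$ new seats.

At every turn, each school has at most as many free seats under $x$ as in the
reference, and the totals differ by at most $mk$. This holds initially. It is
preserved because a student chooses differently only when her reference school
is already full under $x$.

Call a student other than $s^*$ \emph{routine} if, in the reference, she takes
no school or takes one with at least $mk+2$ free seats. She then does the same
in every scenario, and any school she takes still has a free seat afterwards.
Delete the routine students from first to last, each with the seat she takes.
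This changes nobody else's choice in any scenario.

At most $m(mk+1)+1$ students remain. Record their lists in order, the place of
$s^*$ among them, and the remaining capacities truncated at the number of
these students. This takes $O(k)$ bits and determines the school of $s^*$ in
every scenario, including $x=0$.
\end{proof}

\section{Discussion}

For even $m$, a factor of $\log k$ separates our two bounds. The constants in
Theorem~\ref{thm:upper} grow quickly with $m$, so we have not determined
$\sigma(m,k)$ when $m$ grows with $k$. It would also be interesting to answer
the same question for Setting B1 of \cite{GLMV}, where the $k$ new students
bring their own preference lists and may be ranked anywhere by the schools.

\end{document}
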